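\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}_{n,k}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\hmu}{\bm{\mu}^\natural}

\title{Short proofs for balanced $k$-means with optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
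We revisit the analysis by Luo and Mixon of BalLOT, an alternating minimization algorithm for balanced $k$-means.
Their landscape theorem says that the average objective of a balanced mixture has no local minimizers besides the planted solutions.
We prove it by evaluating the objective on a single line segment.
We also give short proofs of their theorems on generic integrality and on one-step recovery.
The last of these arguments extends to give the sharp recovery radius for every number of clusters.
\end{abstract}

\section{Introduction}

In \textbf{balanced $k$-means}, one is handed the columns of a matrix $\bX=[\bx_1\ \cdots\ \bx_n]\in\R^{d\times n}$ and a divisor $k$ of $n$, and one must sort the points into $k$ groups of size $n/k$ with the least within-group variance.
Writing $[n]:=\{1,\ldots,n\}$, this amounts to minimizing
\[
f(\bF,\bmu):=\sum_{i\in[n]}\sum_{j\in[k]}F_{ij}\|\bx_i-\bmu_j\|^2
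\]
over centroids $\bmu=[\bmu_1\ \cdots\ \bmu_k]\in\R^{d\times k}$ and couplings $\bF\in\U$, where $\U$ is the set of nonnegative $n\times k$ matrices with row sums $1/n$ and column sums $1/k$.
A coupling is \textit{integral} if its entries lie in $\{0,1/n\}$, that is, if it encodes a balanced partition.
The algorithm \textbf{BalLOT} of Luo and Mixon~\cite{LM} starts from some $\bmu^0$ and optimizes the two variables in turn:
\[
\bF^{t+1}\in\arg\min_{\bF\in\U}f(\bF,\bmu^t),
\qquad
\bmu^{t+1}:=k\bX\bF^{t+1}.
\]

Our principal target is the theorem that \cite{LM} singles out as a main result: for a balanced mixture, every local minimizer of $\mathbb{E}f$ is global, and the global minimizers are the planted solutions \cite[Theorem~4]{LM}.
We also treat the two other central guarantees of that paper.
One says that each assignment step has a unique, integral solution for generic data \cite[Theorem~1]{LM}.
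The other says that a good initialization recovers separated clusters in one step \cite[Theorem~7]{LM}.

\subsection{Existing approaches}

The only proofs of these three theorems that we know of are the original ones.

For the landscape theorem, \cite{LM} aggregates couplings into $k\times k$ matrices and shows that the aggregation is onto.
A local minimizer is then shown to solve a transport problem, so that every permutation in its Birkhoff decomposition solves it too.
One such permutation is lifted back to $\U$ in order to manufacture a second local minimizer.
Finally, the centroid equations of the two local minimizers are extrapolated to the permutation.

For generic integrality, \cite{LM} has one argument for centroids that are data points and another for centroids of a partition.
The second derives an exchange property for two tied assignments, followed by four successive claims showing that these assignments permute whole clusters.

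For one-step recovery, the case $k=2$ combines a swap inequality with an extremal problem in plane geometry.
The case $k>2$ combines a cycle decomposition with a minimization over a disk.

\subsection{A direct approach}

We prove the landscape theorem by moving the coupling and the centroids \textit{at the same time}.
Let $h$ denote $\mathbb{E}f$ minus its minimum value.
Start from any coupling together with its optimal centroids, and travel in a straight line to the planted solution whose centroids are nearest.
A three-line computation shows that after a fraction $s$ of the trip,
\[
h(\bF_s,\bmu_s)\leq(1-s^2)\,h(\bF,\bmu).
\]
So the starting point is not a local minimizer unless $h$ vanishes there.
We never need an optimality condition for the coupling.

The other two proofs are just as explicit.
For generic data, a tie between two assignments makes a certain matrix skew-symmetric, and then one swap improves the \textit{average} of the two assignments.
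For one-step recovery, we show that after a harmless translation, every point is already closest to its own centroid.

\subsection{Related work}

Size-constrained $k$-means with a linear program as its assignment step goes back at least to~\cite{BBD}.
Our landscape proof shares two classical ingredients with~\cite{LM}, namely Birkhoff's theorem~\cite{Birkhoff} and the variance decomposition about a centroid.
Moving centroids in straight lines along an optimal matching is McCann's displacement interpolation~\cite{McCann}; what we add is the estimate obtained when the coupling moves with them.
Other population landscapes for clustering are studied in~\cite{QZC} (ordinary $k$-means) and~\cite{Mena} (entropic transport).
There the assignment adapts to the noise, which it does not in $\mathbb{E}f$.

In the integrality proof, the idea of reading a generic tie as a polynomial identity comes from~\cite{LM}, as do the treatment of generic $\bmu^0$ and the induction over iterations.
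Concerning recovery, \cite{LM} already remarks that its hypothesis for $k>2$ makes nearest-centroid assignment correct.
We use this observation as the proof, and we bring the stronger $k=2$ statement within its reach by the well-known translation invariance of size-constrained least-squares assignment; see~\cite{AHA}.
Our sharp radius uses the cycles that appear in~\cite{LM} and the discrete Wirtinger inequality~\cite{FTT}.
Ding and Niles-Weed~\cite{DNW} use cycles to quantify a related notion of robustness for optimal matchings.

\subsection{Contributions and roadmap}

Section~\ref{sec.results} states the three theorems at their original strength: generic integrality (Theorem~\ref{thm.generic}, which allows more initializations than before), the average landscape (Theorem~\ref{thm.landscape}), and one-step recovery (Theorem~\ref{thm.recovery}).
It also records two by-products, the sharp recovery radius (Theorem~\ref{thm.sharp}) and an explicit guarantee for the diameter initialization (Corollary~\ref{cor.diameter}).
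Section~\ref{sec.proofs} contains the proofs.
The three theorems are proved independently of one another, and no result of~\cite{LM} is assumed.
We do not revisit the termination, partial recovery, or coupon-collecting results of~\cite{LM}.
Section~\ref{sec.discussion} closes with a discussion.

\section{Main results}\label{sec.results}

\subsection{Regularity guarantees}

As in~\cite{LM}, a statement holds for \textit{generic} inputs if its exceptions are contained in a proper algebraic set.

\begin{theorem}\label{thm.generic}
Let $\bX$ be generic.
Assume that either
\begin{itemize}
\item[(i)] $\bmu^0$ lists the centroids of $k$ disjoint nonempty sets of data points, or
\item[(ii)] $\bmu^0$ is generic, given $\bX$.
\end{itemize}
Then for each $t\geq0$, the function $f(\cdot,\bmu^t)$ has exactly one minimizer in $\U$, and this minimizer is integral.
\end{theorem}

Taking the sets in (i) to be singletons gives \cite[Theorem~1]{LM}.
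The proof is in Subsection~\ref{sec.generic}.

\subsection{The average landscape}

\begin{definition}[balanced mixture model]
Fix distinct centers $\hmu_1,\ldots,\hmu_k\in\R^d$ and a map $\sigma\colon[n]\to[k]$ that takes each value $n/k$ times.
In the \textit{balanced mixture model}, $\bx_i=\hmu_{\sigma(i)}+\bg_i$, where the $\bg_i$ are independent copies of a random vector $\bg$ with mean zero.
Put
\[
F^\natural_{ij}:=\tfrac1n\bm{1}_{\{\sigma(i)=j\}},
\qquad
\hmu:=[\hmu_1\ \cdots\ \hmu_k].
\]
A \textit{planted solution} is a pair obtained by applying one permutation to the columns of both $\bF^\natural$ and $\hmu$.
\end{definition}

\begin{theorem}\label{thm.landscape}
Consider a balanced mixture model with $\mathbb{E}\|\bg\|^2<\infty$.
The global minimizers of $\mathbb{E}f$ on $\U\times\R^{d\times k}$ are exactly the planted solutions, and there are no other local minimizers.
\end{theorem}

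This is \cite[Theorem~4]{LM}.
The proof is in Subsection~\ref{sec.landscape}.

\subsection{One-step recovery}

\begin{definition}[balanced ball models]
Take $k\geq2$, let $\hmu$ and $\sigma$ be as above, and let $\Delta$ be the least distance between two of the centers.
In the \textit{deterministic ball model}, $\bx_i=\hmu_{\sigma(i)}+\bv_i$ for arbitrary vectors with $\|\bv_i\|\leq1$.
In the \textit{stochastic ball model}, the $\bv_i$ are moreover independent draws from a rotationally invariant distribution.
We say \textit{one-step recovery} occurs if every minimizer of $f(\cdot,\bmu^0)$ over $\U$ equals $\bF^\natural$ up to the order of its columns.
\end{definition}

We measure an initialization, with its columns in any convenient order, by
\[
\delta:=\max_{j\in[k]}\|\bmu^0_j-\hmu_j\|.
\]

\begin{theorem}\label{thm.recovery}
In the deterministic ball model, one-step recovery occurs if $\delta<\frac\Delta2-1$.
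When $k=2$, it occurs as soon as $\delta<\sqrt{(\frac\Delta2)^2-1}$.
\end{theorem}

This is \cite[Theorem~7]{LM}.
The proof is in Subsection~\ref{sec.recovery}.
Experiments in~\cite{LM} suggest that the radius is sharp for $k=2$ but not for $k=3$.
The inequality behind our proof shows that the two radii are the cases $k=2$ and $k\to\infty$ of one formula.

\begin{theorem}\label{thm.sharp}\
\begin{itemize}
\item[(a)]
In the deterministic ball model, one-step recovery occurs if
\begin{equation}\label{eq.sharp}
1+2\delta\cos(\tfrac\pi k)+\delta^2<(\tfrac\Delta2)^2.
\end{equation}
\item[(b)]
Whenever $d\geq2$, $k\geq2$, $n/k\geq2$ and $\delta>0$, there is an instance with equality in \eqref{eq.sharp} for which one-step recovery fails.
\end{itemize}
\end{theorem}

We also obtain \cite[Corollary~11]{LM}, with a failure probability that does not depend on $\Delta$.

\begin{corollary}\label{cor.diameter}
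In the stochastic ball model with $k=2$ and $\Delta>2\sqrt2$, let $\bmu^0$ be a pair of data points at maximum distance.
Then one-step recovery occurs with probability at least $1-2^{1-n/2}$.
\end{corollary}

These last two results are proved in Subsection~\ref{sec.extras}.

\section{Proofs}\label{sec.proofs}

We rely on one classical result.

\begin{fact}[Birkhoff~\cite{Birkhoff}]\label{fact.birkhoff}
A nonnegative square matrix whose rows and columns all sum to $1$ is a convex combination of permutation matrices.
\end{fact}

Matrices carry the Frobenius inner product and norm.
For $\bF\in\U$, expanding the squares in $f$ gives
\begin{equation}\label{eq.expand}
f(\bF,\bmu)=\tfrac1n\|\bX\|_F^2+\tfrac1k\|\bmu\|_F^2-2\langle\bX\bF,\bmu\rangle,
\end{equation}
and completing the square in the centroids gives
\begin{equation}\label{eq.variance}
f(\bF,\bnu)=f(\bF,k\bX\bF)+\tfrac1k\|\bnu-k\bX\bF\|_F^2
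\qquad\forall\,\bnu\in\R^{d\times k}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm.generic}}\label{sec.generic}

Every $\bF\in\U$ is a convex combination of integral couplings.
(Repeat each column of $k\bF$ a total of $n/k$ times, apply Fact~\ref{fact.birkhoff}, then add up each group of columns and divide by $n$.)
It therefore suffices to show that $f(\cdot,\bmu^t)$ never has two integral minimizers.

Let $\bD$ range over the differences of two distinct integral couplings.
Let $\bW$ range over the $n\times k$ matrices with columns $\bm{w}_j=\bm{1}_{S_j}/|S_j|$, where $S_1,\ldots,S_k\subseteq[n]$ are disjoint and nonempty.
There are finitely many choices, so for generic $\bX$, all of them satisfy the following: $\bX\bD\neq\bm{0}$; the columns of $\bX\bW$ are distinct; and $\langle\bX\bD,\bX\bW\rangle\neq0$ unless this polynomial in $\bX$ vanishes identically.

Suppose $\bF\neq\bF'$ are integral minimizers of $f(\cdot,\bmu)$, and put $\bD:=\bF-\bF'$.
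By \eqref{eq.expand}, $\langle\bX\bD,\bmu\rangle=0$.
This confines $\bmu$ to finitely many hyperplanes, which settles $t=0$ in case~(ii).

Now suppose in addition that $\bmu=\bX\bW$.
Then $\langle\bX\bD,\bX\bW\rangle=\operatorname{trace}(\bX\bD\bW^T\bX^T)$ vanishes identically in $\bX$, and so $\bm{A}:=\bD\bW^T$ is skew-symmetric.
Its entries are $A_{il}=D_{ib}/|S_b|$ if $l\in S_b$, and $A_{il}=0$ if $l$ lies in none of the sets.
Since $\bD\neq\bm{0}$, some entry of $\bm{A}$ is nonzero.
Its column index lies in some $S_b$, and by skew-symmetry, its row index lies in some $S_a$.
On this block, skew-symmetry reads
\[
\frac{D_{ib}}{|S_b|}=-\frac{D_{la}}{|S_a|}
\qquad\forall\,i\in S_a,\ l\in S_b.
\]
One side depends only on $i$ and the other only on $l$, so both equal a nonzero constant.
In particular $a\neq b$, or else we could take $i=l$.
Thus, the minimizer $\bm{G}:=\frac12(\bF+\bF')$ is positive on all of $S_a\times\{b\}$ and $S_b\times\{a\}$.
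With $\bm{e}_j$ denoting the standard basis of $\R^k$, these are the only positions where
\[
\bm{E}:=(\bm{w}_a-\bm{w}_b)(\bm{e}_a-\bm{e}_b)^T
\]
is negative, and the rows and columns of $\bm{E}$ sum to zero.
Hence $\bm{G}+\varepsilon\bm{E}\in\U$ for small $\varepsilon>0$, and \eqref{eq.expand} gives
\[
f(\bm{G}+\varepsilon\bm{E},\bmu)=f(\bm{G},\bmu)-2\varepsilon\|\bmu_a-\bmu_b\|^2<f(\bm{G},\bmu),
\]
a contradiction.
This settles $t=0$ in case~(i).
It also settles every later step in both cases by induction, since an integral $\bF^t$ makes $\bmu^t=\bX(k\bF^t)$ a matrix of the form $\bX\bW$.
\qed

\subsection{Proof of Theorem~\ref{thm.landscape}}\label{sec.landscape}

The noise has mean zero, so $\mathbb{E}f=h+\mathbb{E}\|\bg\|^2$, where
\[
h(\bF,\bmu):=\sum_{i\in[n]}\sum_{j\in[k]}F_{ij}\|\hmu_{\sigma(i)}-\bmu_j\|^2\geq0
\]
is the objective $f$ of the noiseless data.
Every planted solution has $h=0$.
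Conversely, $h=0$ means that $\bmu_j=\hmu_{\sigma(i)}$ whenever $F_{ij}>0$.
Then each of the $k$ distinct centers occurs among the $k$ columns of $\bmu$, hence exactly once, and $(\bF,\bmu)$ is planted.
This identifies the global minimizers.

Let $(\bF,\bmu)$ be a local minimizer, with value $H:=h(\bF,\bmu)$.
We must show that $H=0$.
Since $\bmu$ locally minimizes $h(\bF,\cdot)$, identity \eqref{eq.variance} for the noiseless data gives
\[
h(\bF,\bnu)=H+\tfrac1k\|\bnu-\bmu\|_F^2,
\qquad\text{while}\qquad
h(\bF^\natural,\bnu)=\tfrac1k\|\bnu-\hmu\|_F^2.
\]
Number the planted clusters so that $r:=\frac1k\|\bmu-\hmu\|_F^2$ is as small as possible.
Then $r\leq H$.
Indeed, $H=\frac1k\sum_{p,j}B_{pj}\|\hmu_p-\bmu_j\|^2$ with $B_{pj}:=k\sum_{\sigma(i)=p}F_{ij}$, and Fact~\ref{fact.birkhoff} applied to $\bm{B}$ exhibits $H$ as a weighted average of the values of $r$ over all numberings.

For $s\in[0,1]$, consider the feasible point $(\bF_s,\bmu_s):=(1-s)(\bF,\bmu)+s(\bF^\natural,\hmu)$.
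Since $h$ is linear in the coupling,
\begin{align*}
h(\bF_s,\bmu_s)
&=(1-s)\,h(\bF,\bmu_s)+s\,h(\bF^\natural,\bmu_s)\\
&=(1-s)(H+s^2r)+s(1-s)^2r\\
&=(1-s)(H+sr)\ \leq\ (1-s^2)H.
\end{align*}
For small $s>0$, local minimality says that the left-hand side is at least $H$.
Therefore $H=0$.
\qed

\subsection{Proof of Theorem~\ref{thm.recovery}}\label{sec.recovery}

Write $\bu_j:=\bmu^0_j-\hmu_j$, and take $i$, $a$, $b$ with $\sigma(i)=a\neq b$.
Since $\hmu_a-\hmu_b=(\bx_i-\bmu^0_b)-(\bv_i-\bu_b)$, we have $\Delta^2\leq2\|\bx_i-\bmu^0_b\|^2+2\|\bv_i-\bu_b\|^2$.
Together with $\bx_i-\bmu^0_a=\bv_i-\bu_a$, this gives
\begin{equation}\label{eq.margin}
\|\bx_i-\bmu^0_b\|^2-\|\bx_i-\bmu^0_a\|^2
\geq\tfrac12\Delta^2-\|\bv_i-\bu_a\|^2-\|\bv_i-\bu_b\|^2.
\end{equation}
It suffices to make the right-hand side positive, since $\bF^\natural$ then places the mass of each row on the unique cheapest entry of that row.

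If $\delta<\frac\Delta2-1$, the right-hand side is at least $\frac12\Delta^2-2(1+\delta)^2>0$.

For $k=2$, we first translate.
Adding a vector $\bm{c}$ to every centroid changes the cost \eqref{eq.expand} of every coupling by the same amount, since $\langle\bX\bF,\bm{c}\bm{1}_k^T\rangle=\frac1n\langle\bX\bm{1}_n,\bm{c}\rangle$.
Taking $\bm{c}=-\frac12(\bu_1+\bu_2)$, we may assume that $\bu_2=-\bu_1$, and still $\|\bu_1\|\leq\delta$.
The right-hand side of \eqref{eq.margin} then equals
\[
\tfrac12\Delta^2-2\|\bv_i\|^2-2\|\bu_1\|^2\geq2\big((\tfrac\Delta2)^2-1-\delta^2\big),
\]
which is positive by hypothesis.
\qed

\subsection{Proofs of Theorem~\ref{thm.sharp} and Corollary~\ref{cor.diameter}}\label{sec.extras}

\begin{proof}[Proof of Theorem~\ref{thm.sharp}]
For (a), we show that no $\bF\in\U$ other than $\bF^\natural$ is optimal.
For $a\neq b$, draw an arrow $a\to b$ if $F_{ib}>0$ for some $i$ with $\sigma(i)=a$.
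There is at least one arrow.
If an arrow enters $b$, then column $b$ cannot hold all of planted cluster $b$, so an arrow also leaves $b$.
Hence there is a cycle, which we relabel as $1\to2\to\cdots\to\ell\to1$ with $2\leq\ell\leq k$.
Read these labels modulo $\ell$, and let $i_j$ witness the arrow $j\to j+1$.
Moving a small mass $\varepsilon$ from $(i_j,j+1)$ to $(i_j,j)$ for every $j\in[\ell]$ keeps us in $\U$ and lowers the cost by $\varepsilon\Gamma$, where
\[
\Gamma:=\sum_{j\in[\ell]}\big(\|\bx_{i_j}-\bmu^0_{j+1}\|^2-\|\bx_{i_j}-\bmu^0_j\|^2\big).
\]
It remains to show that $\Gamma>0$.

As in Subsection~\ref{sec.recovery}, translating the centroids does not affect $\Gamma$, so we may assume $\sum_{j\in[\ell]}\bu_j=\bm{0}$.
This centering preserves the bound $\sum_{j\in[\ell]}\|\bu_j\|^2\leq\ell\delta^2$.
The map $(\bu_j)\mapsto(\bu_j+\bu_{j+1})$ multiplies the $q$th discrete Fourier coefficient by a number of modulus $2|\cos(\pi q/\ell)|$, and the zeroth coefficient vanishes.
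By Parseval's identity,
\[
\sum_{j\in[\ell]}\|\bu_j+\bu_{j+1}\|^2\leq4\cos^2(\tfrac\pi\ell)\cdot\ell\delta^2.
\]
Now sum \eqref{eq.margin} around the cycle and apply Cauchy--Schwarz:
\begin{align*}
\Gamma
&\geq\tfrac\ell2\Delta^2-2\sum_{j\in[\ell]}\|\bv_{i_j}\|^2-2\sum_{j\in[\ell]}\|\bu_j\|^2+2\sum_{j\in[\ell]}\langle\bv_{i_j},\bu_j+\bu_{j+1}\rangle\\
&\geq2\ell\big((\tfrac\Delta2)^2-1-\delta^2-2\delta\cos(\tfrac\pi\ell)\big).
\end{align*}
This is positive by \eqref{eq.sharp}, since $\ell\leq k$.

For (b), identify a plane in $\R^d$ with $\mathbb{C}$, put $\alpha:=\pi/k$ and $\zeta:=e^{\mathrm{i}\alpha}$, and define
\[
m:=\frac{1+\delta\zeta}{\sin\alpha},
\qquad
c:=m-\mathrm{i}\delta=\frac{1+\delta\cos\alpha}{\sin\alpha},
\qquad
z:=m+\mathrm{i}\zeta=\frac{\delta+\cos\alpha}{\sin\alpha}\,\zeta.
\]
Take $\hmu_j:=\zeta^{2j}m$ and $\bmu^0_j:=\zeta^{2j}c$, and let cluster $j$ consist of $\zeta^{2j}z$ together with $n/k-1$ copies of $\zeta^{2j}m$.
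Since $|z-m|=1$ and $|c-m|=\delta$, this is a deterministic ball model with initialization error $\delta$.
Its separation is $\Delta=2|m|\sin\alpha=2|1+\delta\zeta|$, which gives equality in \eqref{eq.sharp}.
We have $0=\arg c<\arg m<\arg z=\alpha$, so $\bmu^0_j$ is a nearest centroid to $\zeta^{2j}m$, while $\bmu^0_{j+1}$ is a nearest centroid to $\zeta^{2j}z$ (indices modulo $k$).
Assigning the points in this way is balanced, hence optimal, and it splits every planted cluster.
(Rotating $\bmu^0$ slightly clockwise makes this assignment the only optimal one.)
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.diameter}]
Call a data point \textit{outward} if its noise vector has nonnegative inner product with the vector from the other center to its own center.
By symmetry, the points are independently outward, each with probability at least $1/2$.
So with probability at least $1-2\cdot2^{-n/2}$, both clusters contain an outward point, and two such points are at distance at least $\Delta>2$.
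In this event, every farthest pair has one point in each cluster.
Then $\delta\leq1<\sqrt{(\frac\Delta2)^2-1}$, and Theorem~\ref{thm.recovery} applies.
\end{proof}

\section{Discussion}\label{sec.discussion}

We finish with two remarks on the reach of these arguments.

\medskip
\noindent
\textbf{Unequal cluster sizes.}
The proof of Theorem~\ref{thm.landscape} relies on balance to renumber the planted clusters freely and so obtain $r\leq H$.
Luo and Mixon ask whether spurious local minimizers can occur when unequal sizes are prescribed.
They can.
Take noiseless data $(x_1,x_2,x_3)=(0,1,1)$ and column sums $(\frac13,\frac23)$, so that the planted solution has cost $0$.
Let $\bF$ give label $1$ to $x_3$ and label $2$ to $x_1$ and $x_2$; its centroids are $\bmu=(1,\frac12)$.
When $\nu_1>\nu_2$, minimizing $f(\bF',\bnu)$ over $\bF'$ means maximizing $\sum_iF'_{i1}x_i$, and $\bF$ does so.
Hence $f(\bF',\bnu)\geq f(\bF,\bnu)\geq f(\bF,\bmu)=\frac16$ for all feasible $(\bF',\bnu)$ near $(\bF,\bmu)$.
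A related example for Wasserstein barycenters, with variable weights, appears in \cite[Appendix~F]{GWXY}.

\medskip
\noindent
\textbf{Initialization.}
Setting $\delta=1$ in \eqref{eq.sharp} shows that one arbitrary data point from each cluster yields one-step recovery whenever $\Delta>4\cos(\frac{\pi}{2k})$.
For $k=2$, this is the threshold $2\sqrt2$ of Corollary~\ref{cor.diameter}.
For $k>2$, is there a rule as simple as the diameter initialization that finds such points at this separation?

\end{document}
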